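# Reverse Engineering the Neural Tangent Kernel from One Leading Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon, Anand and DeWeese showed that a network with one hidden layer can have any positive-semidefinite dot-product kernel as its NNGP kernel or neural tangent kernel, and they listed all activations that achieve this. Their proof rests on the correlation and derivative formulas for Hermite polynomials and on termwise differentiation of Hermite series. We prove the full theorem without assuming either formula and without differentiating a series. After one integration by parts, both kernels are diagonalized by reading off the leading coefficient of a polynomial. The only thing we assume about the Hermite polynomials is their definition.

## 1. Introduction

An infinitely wide neural network is described by two kernels. The neural network Gaussian process (NNGP) kernel gives its covariance at initialization (Neal, 1996), and the neural tangent kernel (NTK) governs its training (Jacot et al., 2018). Simon et al. (2022) inverted this correspondence for fully-connected networks on normalized data. To realize $\sum_k a_kc^k$ with one hidden layer, one gives the activation the Hermite coefficients $\pm\sqrt{a_k}$ for the NNGP kernel, or $\pm\sqrt{a_k/(1+k)}$ for the NTK. No other choice works.

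Their argument is brief, but it draws on the completeness of the Hermite polynomials $h_k$ and on three identities. For standard Gaussians $X,Y$ with correlation $c$, and with $\tau_\phi(c)=\mathbb E[\phi(X)\phi(Y)]$, these are

$$
\text{(a) }\ \mathbb E[h_j(X)h_k(Y)]=c^k\delta_{jk},\qquad
\text{(b) }\ h_k'=\sqrt k\,h_{k-1},\qquad
\text{(c) }\ \tau_{\phi'}=\partial_c\tau_\phi .
$$

Identities (a) and (b) are quoted. Identity (c) is derived from them by differentiating the Hermite series of $\phi$ term by term, a step that needs its own justification.

We show that the theorem can be reached directly. The NTK contains the term $c\,\phi'(X)\phi'(Y)$. If we write $Y=cX+W$, the factor $c\,\phi'(Y)$ is the derivative of $\phi(cX+W)$ with respect to $X$. The NTK is therefore an average of Sobolev inner products between $\phi(z)$ and $\phi(cz+W)$. The substitution $z\mapsto cz+W$ cannot raise the degree of a polynomial, so only a leading coefficient has to be computed.

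This note contributes the following:

- One short proof of existence and classification for both kernels, using none of (a), (b) and (c) as an input.
- A complete treatment of convergence. We ask only that $\phi$, and for the NTK its weak derivative, be square-integrable under the Gaussian measure.

### 1.1 Related Work

The theorem is Theorem 3.1 of Simon et al. (2022), and its NNGP half goes back to Lemma 11 of Daniely et al. (2016). Han et al. (2022) extend (c) to unnormalized inputs under smoothness and growth conditions. The shortest earlier route we know avoids (c). It applies (a) to $\phi$ and $\phi'$ separately, then relates the two coefficient sequences by a further lemma (Dandi and Jacot, 2021; Murray et al., 2023). We compare with that route in Section 3.

Our tools are classical. Diagonalizing a joint distribution by degrees, symmetry and leading coefficients is a standard device for Lancaster distributions; see Diaconis et al. (2008). For the NNGP kernel, our Step 2 is that known argument. Gaussian integration by parts and the chain-rule observation above are basic facts about the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014). The Fourier argument in Step 3 is the textbook proof that polynomials are dense in Gaussian $L^2$.

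The Hermite description of Gaussian Sobolev spaces is also well known (Nualart, 2006), and it has been applied to activations by Zavatone-Veth and Pehlevan (2021) and Di Lillo et al. (2026). We do not assume it. Our contribution is to apply the leading-coefficient argument to the NTK as a whole, so that $\phi'$ is never expanded.

## 2. Theoretical Background

### 2.1 Preliminaries and Notation

Inputs lie on the sphere of radius $\sqrt d$ in $\mathbb R^d$, with $d\ge2$. A network with one hidden layer, weight scale $\sigma_w=1$ and bias scale $\sigma_b=0$ computes

$$
F(\mathbf x)=\frac1{\sqrt n}\sum_{i=1}^n v_i\,\phi\!\left(\frac{\mathbf w_i\cdot\mathbf x}{\sqrt d}\right),
$$

where all parameters are initialized as independent standard Gaussians.

We write $\rho$ for the standard Gaussian density and $L^2$ for the real space $L^2(\rho\,dz)$. Functions that agree almost everywhere are identified. For $c\in[-1,1]$, let

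$$
X\sim\mathcal N(0,1),\qquad W\sim\mathcal N(0,1-c^2),\qquad Y=cX+W,
$$

with $X$ and $W$ independent. Then $X,Y$ are standard Gaussians with correlation $c$, and $(X,Y)$ has the same law as $(Y,X)$. We use the convention $0^0=1$.

### 2.2 Neural Network Kernels

**The two kernels.** For inputs with $\mathbf x_1\cdot\mathbf x_2/d=c$, the preactivation pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$. The NNGP kernel is $\mathbb E[F(\mathbf x_1)F(\mathbf x_2)]=\mathbb E[\phi(X)\phi(Y)]$. The NTK is the limit as $n\to\infty$ of the inner product of parameter gradients,

$$
\nabla F(\mathbf x_1)\cdot\nabla F(\mathbf x_2)=\frac1n\sum_{i=1}^n\Big(\phi(X_i)\phi(Y_i)+c\,v_i^2\,\phi'(X_i)\phi'(Y_i)\Big).
$$

By the law of large numbers, both kernels have the form $K_\phi(c)=B_c(\phi,\phi)$ for the symmetric bilinear form

$$
B_c(f,g)=\mathbb E\big[f(X)g(Y)+\lambda c\,f'(X)g'(Y)\big]. \tag{1}
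$$

Here $\lambda=1$ gives the NTK. The value $\lambda=0$ gives the NNGP kernel, and in that case all derivative terms are omitted.

**Admissible activations.** Let $H$ be the space of activations for which $K_\phi(1)$ is defined and finite. For $\lambda=0$ this is $L^2$. For $\lambda=1$ it consists of the $\phi\in L^2$ with weak derivative $\phi'\in L^2$. Such a $\phi$ has a locally absolutely continuous representative, which we always use. ReLU is an example.

With the inner product $B_1$, the space $H$ is a Hilbert space. Indeed, if $f_n\to f$ and $f_n'\to g$ in $L^2$, then both converge in $L^1$ on bounded intervals, so $g$ is the weak derivative of $f$. Cauchy–Schwarz applied to (1) gives

$$
|B_c(f,g)|\le\|f\|_H\,\|g\|_H . \tag{2}
$$

**Dot-product kernels.** As in Simon et al., a dot-product kernel is a function $K(c)=\sum_{k\ge0}a_kc^k$ on $[-1,1]$ with $a_k\ge0$ and $\sum_ka_k<\infty$. These are exactly the continuous functions of $c$ that are positive semidefinite on spheres of every dimension (Schoenberg, 1942). The proof does not use that characterization.

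### 2.3 Hermite Polynomials

The Hermite polynomials $h_0,h_1,\dots$ are the Gram–Schmidt orthonormalization of $1,z,z^2,\dots$ in $L^2$. Thus $h_k$ has degree $k$, has unit norm, and is orthogonal to every polynomial of lower degree. We assume nothing else about them.

## 3. Theoretical Results

We state the theorem for both kernels at once. Identity (c) becomes a corollary.

> **Theorem 3.1** (Simon et al., 2022). Let $K(c)=\sum_{k\ge0}a_kc^k$ be a dot-product kernel. Take $\lambda=0$ for the NNGP kernel and $\lambda=1$ for the NTK. For every choice of signs, the series
> $$\phi=\sum_{k=0}^\infty\pm\Big(\frac{a_k}{1+\lambda k}\Big)^{1/2}h_k$$
> converges in $H$, and $K_\phi=K$ on $[-1,1]$. Every $\phi\in H$ with $K_\phi=K$ has this form.
>
> **Corollary 3.2.** If $\phi$ and its weak derivative lie in $L^2$, then $\tau_{\phi'}=\partial_c\tau_\phi$ on $[-1,1]$, with one-sided derivatives at the endpoints.

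The corollary is proved in Appendix A.

**Proof of Theorem 3.1.** For a polynomial $p$, put $Lp=p+\lambda(zp'-p'')$. Then

$$
Lz^k=(1+\lambda k)\,z^k+\text{terms of lower degree}. \tag{3}
$$

*Step 1: integrate by parts.* For every $f\in H$ and every polynomial $p$,

$$
B_1(f,p)=\mathbb E\big[f(X)\,(Lp)(X)\big]. \tag{4}
$$

For $\lambda=0$ this is the definition. For $\lambda=1$, since $\rho'=-z\rho$, the two sides differ by $\int(fp'\rho)'\,dz$. By Cauchy–Schwarz, both $fp'\rho$ and its derivative are integrable. Hence $fp'\rho$ tends to zero at $\pm\infty$, and the integral vanishes.

*Step 2: read off the leading coefficient.* We claim that

$$
B_c(h_j,h_k)=(1+\lambda k)\,c^k\,\delta_{jk}. \tag{5}
$$

By symmetry we may assume $k\le j$. Put $p_w(z)=h_k(cz+w)$, so that $p_W(X)=h_k(Y)$ and $p_W'(X)=c\,h_k'(Y)$. Conditioning on $W$ and applying (4) gives

$$
B_c(h_j,h_k)=\mathbb E\big[B_1(h_j,p_W)\big]=\mathbb E\big[h_j(X)\,(Lp_W)(X)\big].
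$$

By (3), for each $w$ the polynomial $Lp_w$ equals $(1+\lambda k)c^kh_k$ plus terms of degree less than $k$. Those terms are orthogonal to $h_j$ in $L^2$, which proves (5).

*Step 3: expand.* By (5) at $c=1$, the polynomials $u_k=h_k/\sqrt{1+\lambda k}$ are orthonormal in $H$. Suppose $f\in H$ is orthogonal to all of them. By (3) and induction on the degree, every polynomial has the form $Lp$. So (4) gives $\mathbb E[f(X)X^m]=0$ for all $m\ge0$, and for real $t$,

$$
\mathbb E\big[f(X)e^{itX}\big]=\sum_{m\ge0}\frac{(it)^m}{m!}\,\mathbb E\big[f(X)X^m\big]=0 .
$$

The interchange is dominated by the integrable variable $|f(X)|e^{|tX|}$. Thus the integrable function $f\rho$ has zero Fourier transform, so $f=0$. The $u_k$ are therefore an orthonormal basis of $H$.

The elements of $H$ are now exactly the sums $\phi=\sum_k\beta_ku_k$ with $\sum_k\beta_k^2<\infty$. Applying (5) to the partial sums and passing to the limit by (2), we get

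$$
K_\phi(c)=\sum_{k\ge0}\beta_k^2\,c^k\qquad(-1\le c\le1). \tag{6}
$$

This equals $K$ if and only if $\beta_k=\pm\sqrt{a_k}$ for every $k$. Every such sequence is square-summable because $\sum_ka_k<\infty$. $\qquad\blacksquare$

**What the proof saves.** Written out in full, the shortest earlier route must prove the correlation formula (a) and the completeness of the $h_k$. It must then establish a Hermite derivative relation, combine it with integration by parts to find the coefficients of $\phi'$, and add two expansions. The original route passes through (c) as well.

The proof above keeps the integration by parts and the Fourier argument, and it replaces the rest by Step 2. That step is no longer than the classical degree argument for (a) alone, which is its case $\lambda=0$. There is no generating function, Rodrigues formula or recurrence, and no second expansion. The earlier proofs are also short when their Hermite identities are taken on trust, so the saving lies in the total amount that must be proved.

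**The origin of $1+k$.** The $1$ comes from training the readout weights. Training the input weights contributes the operator $z\partial_z-\partial_z^2$, which multiplies the leading coefficient of a polynomial by its degree. The same proof works for any $\lambda>0$, which corresponds to training the input layer at $\lambda$ times the learning rate of the readout.

**The regularity condition costs no generality.** Square-integrability is forced by $K(1)<\infty$. The derivative must also be a weak one, since the classification fails if any almost-everywhere derivative is allowed. For example, take $\phi=\operatorname{sign}$, whose coefficient on $h_1(z)=z$ is $b_1=\mathbb E|X|\neq0$. Putting $\phi'=0$ in (1) would make its NTK equal to its NNGP kernel. By (6) with $\lambda=0$, that is a dot-product kernel with $a_1=b_1^2$, whereas the NTK classification requires $a_1=2b_1^2$.

## 4. Conclusions

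The NNGP kernel and the NTK of a shallow network are quadratic forms in the activation, and at $c=1$ each is the squared norm of a Hilbert space. One leading coefficient shows that the orthonormal polynomials of this space diagonalize the form for every $c$, with diagonal entries $c^k$. Realizing a prescribed kernel then amounts to taking square roots, and their signs account for all solutions.

It would be interesting to know whether a similar degree argument helps for convolutional networks, whose inverse problem Simon et al. raised.

## References

- Bakry, D., Gentil, I., and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- Dandi, Y. and Jacot, A. (2021). Understanding layer-wise contributions in deep neural networks through spectral analysis. arXiv:2111.03972.
- Daniely, A., Frostig, R., and Singer, Y. (2016). Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS.* arXiv:1602.05897.
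- Diaconis, P., Khare, K., and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science* 23(2), 151–178.
- Di Lillo, S., Maini, L., and Marinucci, D. (2026). Phase transitions in the fluctuations of functionals of random neural networks. arXiv:2604.19738.
- Han, I., Zandieh, A., Lee, J., Novak, R., Xiao, L., and Karbasi, A. (2022). Fast neural kernel embeddings for general activations. *NeurIPS.* arXiv:2209.04121.
- Jacot, A., Gabriel, F., and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS.*
- Murray, M., Jin, H., Bowman, B., and Montúfar, G. (2023). Characterizing the spectrum of the NTK via a power series expansion. *ICLR.* arXiv:2211.07844.
- Neal, R. M. (1996). *Bayesian Learning for Neural Networks.* Springer.
- Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.
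- Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Mathematical Journal* 9, 96–108.
- Simon, J. B., Anand, S., and DeWeese, M. R. (2022). Reverse engineering the neural tangent kernel. *ICML.* arXiv:2106.03186.
- Zavatone-Veth, J. A. and Pehlevan, C. (2021). Activation function dependence of the storage capacity of treelike neural networks. *Physical Review E* 103. arXiv:2007.11136.

## Appendix A. Proof of Corollary 3.2

By Step 3 with $\lambda=1$, we have $\phi=\sum_kb_kh_k$ with $\sum_k(1+k)b_k^2<\infty$. The series converges in $H$, and hence in $L^2$. The two cases of (6) give

$$
\tau_\phi(c)=\sum_{k\ge0}b_k^2c^k,\qquad
\tau_\phi(c)+c\,\tau_{\phi'}(c)=\sum_{k\ge0}(1+k)\,b_k^2c^k .
$$

Subtracting, we find $\tau_{\phi'}(c)=\sum_{k\ge1}k\,b_k^2c^{k-1}$ for $c\ne0$. This series converges uniformly on $[-1,1]$, so it is continuous and equals $\partial_c\tau_\phi$ there. The function $\tau_{\phi'}$ is also continuous, by (6) with $\lambda=0$ applied to $\phi'$. The identity therefore holds at $c=0$ as well. $\qquad\blacksquare$
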